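\documentclass{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rk}{rk}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\T{\mathbb T}
\def\pT{\mathrm T}
\def\II{\mathrm{II}_1}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cQ{\mathcal Q}
\def\cJ{\mathcal J}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\Sinv{S_{\mathrm{inv}}}
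\def\RX{\R\langle\underline x\rangle}
\def\uA{\underline A}
\def\uU{\underline U}
\def\uX{\underline X}
\def\uY{\underline Y}
\def\uZ{\underline Z}
\def\ve{\varepsilon}
\def\vp{\varphi}

\begin{document}

\title[Trace polynomials on large matrices]{Trace polynomials on large matrices:\\ sums of squares and Connes embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Since Connes' embedding conjecture fails, a trace polynomial can have different infima over matrices and over $\II_1$-factors. This article shows that Lasserre's hierarchy in the entries of $k\times k$ matrices converges, as $k\to\infty$, to the $\II_1$ optimum, provided its level tends to infinity and is $o(\log k)$. This holds for bounded problems whose optimum is approached by strictly feasible points, and for problems over involutions. For involutions there is an explicit error bound, uniform in the objective, whose logarithmic range is sharp up to a constant factor.
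In the opposite direction, every solution of the level $d$ tracial relaxation with Hankel rank $R$ is rounded to matrices, with error $O(\sqrt{\log(2R)/d})$ in the objective and in the pure trace constraints. Neither flatness nor extremality is needed. The rounding leads to a Positivstellensatz, with an explicit entropy penalty, for pure trace polynomials nonnegative on matrix involutions of all sizes. The results are applied to Bell inequalities and to the size of semidefinite relaxations.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to compare, by means of sums of squares, two versions of trace polynomial optimization: over matrices of all sizes, and over tracial von Neumann algebras. The first arises in matrix analysis and in quantum information theory. The second is the one solved by the known dimension-free methods.

Klep, Magron and Vol\v ci\v c \cite{KMV22} proved a Positivstellensatz for trace polynomials, and derived a semidefinite hierarchy converging to the optimum over $\II_1$-factors. It is a tracial relative of the hierarchies of Lasserre \cite{Las01} and of Navascu\'es, Pironio and Ac\'in \cite{NPA08}. They pass from matrices to operators because Connes' embedding conjecture is false \cite{JNV20}, which rules out the expected certificates for matrices \cite{KS08,BDKS14}. For further consequences and related undecidability results see \cite{MSZ23,Lin25,Wan26}. Matrices are recovered in \cite{KMV22} when a solution of the relaxation is flat and extreme; see \cite{BCKP13} for the single-trace case and \cite{KPV18} for nearly flat solutions.

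Two questions remain. First, for each size $k$ the matrix problem is a commutative polynomial optimization problem, to which Lasserre's hierarchy applies; other fixed-size methods appear in \cite{NV15,KSV18}. Lasserre's hierarchy has access to all matrix entries and to their commutativity. Does this let it prove, with bounded degree, trace inequalities that fail in $\II_1$-factors? Second, what has to be added to the tracial hierarchy to get back to matrices? We answer both. The answers meet at words of length about $\log k$.

\subsection*{Contributions}

Let $a$ be a pure trace polynomial, and let $S$ be a finite set of trace polynomial constraints that includes norm bounds. Write $a_{\min}$ and $a_{\min}^{\II}$ for the infima of $a$ over feasible matrices and feasible operators. Let $a_{\min,d}$ be the level $d$ bound of \cite{KMV22}, and $\lambda_{k,d}(a)$ the level $d$ Lasserre bound for $k\times k$ matrices. The constraints $x_1^2=\dots=x_n^2=1$ are denoted by $\Sinv$. Precise definitions are in Section~\ref{sec:prelim}.

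In Section~\ref{sec:pseudo} we show that Connes' conjecture is true as far as sums of squares of sublogarithmic degree can tell.

\begin{thmA}[Corollary~\ref{cor:limit} and Theorem~\ref{thm:inv}]\label{thm:A}
Assume that $S=\Sinv$, or that $a_{\min}^{\II}$ is approached by strictly feasible tuples. If $d(k)\to\infty$ and $d(k)=o(\log k)$, then
\[
\lim_{k\to\infty}\lambda_{k,d(k)}(a)=a_{\min}^{\II}.
\]
If $S=\Sinv$ and $a=\sum_wa_w\tr(w)$ has degree at most $2d$, the two hierarchies agree asymptotically at each level: for $k\ge 9(d+1)^2n^{2d}$,
\[
0\le\lambda_{k,d}(a)-a_{\min,d}\le\frac{3(d+1)n^d}{\sqrt k}\sum_w|a_w|.
\]
\end{thmA}

Thus \emph{every} trace inequality for matrix involutions that fails in a $\II_1$-factor needs sum of squares certificates of degree $\Omega(\log k)$ at size $k$. Section~\ref{sec:sharp} shows that the uniform agreement of the two hierarchies ends at a level of order $\log k$.

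In Section~\ref{sec:extract} we replace flatness by subexponential growth of the rank.

\begin{thmA}[Theorem~\ref{thm:extract}]\label{thm:B}
There is $C=C(a,S)$ with the following property. Let $L$ be feasible for the level $d$ tracial relaxation, let $R$ be the rank of its Hankel matrix, and put $\eta=\sqrt{\log(2R)/d}$. Then some tuple $\uA$ of matrices obeys the norm bounds and satisfies
\[
a(\uA)\le L(a)+C\eta,\qquad s(\uA)\ge-C\eta\quad\text{for all pure }s\in S.
\]
\end{thmA}

It follows that the multiplicative functionals behind Theorem~\ref{thm:A} cannot approximate a non-embeddable tuple of involutions beyond degree $O(\log k)$ (Corollary~\ref{cor:threshold}).

The rounding is governed by the entropy of a Hankel matrix. In Section~\ref{sec:psatz} we approximate this entropy by explicit pure trace polynomials $\theta_t$. They depend only on $n$ and $t$, and satisfy $0\le\theta_t\le(1+2\log k)/t$ on $k\times k$ involutions.

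\begin{thmA}[Theorem~\ref{thm:psatz}]\label{thm:C}
A pure trace polynomial $a$ is nonnegative on symmetric matrix involutions of all sizes if and only if, for all $t\in\N$ and $\ve>0$,
\[
a+\ve+\frac{K}{\ve}\,\theta_t
\]
is a sum of traces of hermitian squares modulo $x_j^2=1$. Here $K$ is an explicit constant depending on $a$ and $n$. The squared trace polynomials need only involve words of length at most $2t+\deg a+1$.
\end{thmA}

Contractions reduce to involutions by a substitution (Remark~\ref{rem:contr}). Section~\ref{sec:appl} contains versions of Theorem~\ref{thm:A} for Bell inequalities and for semidefinite relaxations other than Lasserre's.

The closest predecessor of Theorem~\ref{thm:A} is the theorem of Netzer and Thom \cite{NT10}, who approximate positive traces by positive traces on algebras of generic matrices. Their positivity concerns hermitian squares in that algebra, whereas ours concerns all squares of polynomials in the entries, up to a given degree. Obtaining degree lower bounds by assigning impossible values to invariants goes back to Grigoriev \cite{Gri01}; see also \cite{Pot19,DS26}. The near-orthogonality of matchings that we use is familiar from Weingarten calculus \cite{CS06}. Theorems~\ref{thm:B} and~\ref{thm:C} use two ideas from the theory of amenability. One is the entropy criterion for random walks \cite{KV83}, developed for $\II_1$-factors in \cite{DP22}. The other is Connes' use of spectral projections \cite{Con76,Kir94}. Here both are applied quantitatively to truncated moment data.

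\section{Notation and basic definitions}\label{sec:prelim}

\subsection{Trace polynomials and the tracial hierarchy}

We use the real framework of \cite{KMV22}. Fix $n\ge2$. Let $\RX$ be the free algebra in symmetric variables $x_1,\dots,x_n$, with the involution $\star$ that reverses words. The algebra $\pT$ of \emph{pure trace polynomials} is the commutative polynomial algebra in the symbols $\tr(w)$, where nonempty words $w$ are taken up to rotation and reversal; we set $\tr(1)=1$. Elements of $\T=\pT\otimes\RX$ are \emph{trace polynomials}. A \emph{$\pT$-word} is a product of trace symbols, and a \emph{$\T$-word} is a $\pT$-word times a word. The degree counts all letters, and a subscript $d$ on a polynomial algebra restricts the degree to at most $d$. Homomorphisms are unital. On matrices, $\tr$ is the normalized trace and $\Tr$ the usual one.

For $a=\sum_ua_uu\in\pT$ let $\|a\|=\sum_u|a_u|\ell_u$, where $\ell_u$ is the number of trace symbols in the $\pT$-word $u$. If the trace symbols take values in $[-1,1]$ and each is changed by at most $\delta$ within this interval, then $a$ changes by at most $\delta\|a\|$.

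A \emph{tracial pair} $(\cF,\tau)$ is a real finite von Neumann algebra with a faithful normal tracial state. Throughout, $S\subseteq\Sym\T$ is a finite set containing $1-x_1^2,\dots,1-x_n^2$. Other norm bounds reduce to this one by scaling. We put $\Sinv=\{\pm(1-x_j^2)\mid 1\le j\le n\}$. A self-adjoint tuple $\uX$ in a tracial pair is \emph{feasible} if $s(\uX)\succeq0$ for $s\in S$. It is \emph{strictly feasible} if these operators are also invertible. For $a\in\pT$, let $a_{\min}$ be the infimum of $a$ over feasible symmetric matrices of all sizes. Let $a_{\min}^{\II}$ be the infimum over feasible tuples in tracial pairs, or equivalently in $\II_1$-factors.

Let $\cM(S)_d$ consist of sums of $\tr(f^\star sf)$ with $s\in S\cup\{1\}$, $f\in\T$ and $2\deg f+\deg s\le2d$. For $a\in\pT_{2d}$ put $a_{\min,d}=\sup\{\lambda\mid a-\lambda\in\cM(S)_d\}$. By \cite[Section 5.3]{KMV22},
\begin{equation}\label{eq:KMV}
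a_{\min,d}\nearrow a_{\min}^{\II}\qquad(d\to\infty).
\end{equation}
A linear functional $L:\pT_{2d}\to\R$ is \emph{feasible at level $d$} if $L(1)=1$ and $L\ge0$ on $\cM(S)_d$. Its \emph{Hankel matrix} is $(L(\tr(u^\star v)))_{u,v}$, indexed by $\T$-words of degree at most $d$.

\begin{lemma}\label{lem:unit}
\begin{enumerate}[\rm(a)]
\item If $b\in\pT$, $w$ is a word and $\deg b+|w|\le d$, then $b^2(1-\tr(w)^2)\in\cM(S)_d$.
\item $1\pm u\in\cM(S)_d$ for every $\pT$-word $u$ of degree at most $2d$. Consequently, $a_{\min,d}$ is the infimum of $L(a)$ over all $L$ feasible at level $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The element $1-w^\star w$ is a telescoping sum of terms $v^\star(1-x_j^2)v$. Now (a) follows from
\[
1-\tr(w)^2=\tr(1-w^\star w)+\tr\big((w-\tr w)^\star(w-\tr w)\big).
\]
Telescoping again gives $1-\tr(v^\star v)\in\cM(S)_d$ for every $\T$-word $v$ of degree at most $d$. Cutting $u$ in the middle gives $u=\tr(v_1^\star v_2)$ for two such $\T$-words, and
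\[
2\pm2u=\tr\big((v_1\pm v_2)^\star(v_1\pm v_2)\big)+\big(1-\tr(v_1^\star v_1)\big)+\big(1-\tr(v_2^\star v_2)\big).
\]
Hence $1$ is an interior point of $\cM(S)_d$, and the last claim follows by convex separation.
\end{proof}

\subsection{Lasserre's hierarchy for matrices of a fixed size}

Let $\Xi=(\Xi_1,\dots,\Xi_n)$ be generic symmetric $k\times k$ matrices, and let $\R[\Xi]$ be the polynomial ring in their entries. Let $\cQ_k(S)_d$ consist of sums of
\[
v^Ts(\Xi)v,\qquad s\in S\cup\{1\},\quad v\in\R[\Xi]^k,\quad 2\deg v+\deg s\le2d.
\]
The terms with $s=1$ give all sums of squares of degree at most $2d$. Lasserre's bound, with matrix constraints treated as in \cite{SH06}, is
\[
\lambda_{k,d}(a)=\sup\{\lambda\mid a(\Xi)-\lambda\in\cQ_k(S)_d\}.
\]
Evaluation at $\Xi$ maps $\cM(S)_d$ into $\cQ_k(S)_d$, so
\begin{equation}\label{eq:easy}
a_{\min,d}\le\lambda_{k,d}(a).
\end{equation}
Let $\cJ_{k,d}$ be the span of the entries of the matrices $I-\Xi_j^2$ multiplied by polynomials of degree at most $2d-2$. By polarization, $\cQ_k(\Sinv)_d$ is the sum of $\cJ_{k,d}$ and the sums of squares of degree at most $2d$.

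\subsection{Involutions}

Let $\Gamma=\langle x_1,\dots,x_n\mid x_j^2=1\rangle$, with word length $|\cdot|$. Let $\cT_d$ be the set of class functions $\vp:\Gamma\to[-1,1]$ such that
\[
\vp(1)=1,\qquad\vp(g^{-1})=\vp(g),\qquad\big(\vp(g^{-1}h)\big)_{|g|,|h|\le d}\succeq0.
\]
We identify $\vp$ with the homomorphism $\pT\to\R$ given by $\tr(w)\mapsto\vp(w)$. Every tuple of self-adjoint involutions in a tracial pair gives an element of $\cT_d$. So does every $L$ feasible at level $d$ for $\Sinv$: put $\vp(w)=L(\tr w)$ for $|w|\le2d$, and $\vp=0$ on the remaining conjugacy classes. This is well defined because conjugate cyclically reduced words are rotations of each other.

\begin{remark}\label{rem:contr}
Given self-adjoint contractions $X_j$, put $Y_j=(1-X_j^2)^{1/2}$ and
\[
U_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U_j=\begin{pmatrix}X_j&Y_j\\Y_j&-X_j\end{pmatrix}.
\]
These are involutions, and $\frac12(U_0U_j+U_jU_0)=X_j\oplus X_j$. Conversely, this expression is a self-adjoint contraction for any self-adjoint involutions. So optimization over $n$ contractions reduces to optimization over $n+1$ involutions, both for matrices and for tracial pairs. By \cite{JNV20,KS08,BDKS14} there are therefore $n$ and $p\in\RX$ such that $a=\tr(p)$ has $a_{\min}^{\II}<a_{\min}$ for $S=\Sinv$.
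\end{remark}

\section{The large size limit of Lasserre's hierarchy}\label{sec:pseudo}

In this section we turn operators in a von Neumann algebra into feasible points of the dual of Lasserre's relaxation.

Let $k\ge2d$. By the fundamental theorems of invariant theory for the orthogonal group \cite{Pro76}, evaluation at $\Xi$ is a bijection from $\pT_{2d}$ onto the polynomials in $\R[\Xi]_{2d}$ invariant under simultaneous conjugation by $\mathrm O(k)$. So each $p\in\R[\Xi]_{2d}$ determines a unique $p^\natural\in\pT_{2d}$ with
\[
p^\natural(\Xi)=\int_{\mathrm O(k)}p(O\Xi O^T)\,dO.
\]

\begin{definition}
Let $k\ge2d\ge2$. A homomorphism $\vp:\pT\to\R$ is \emph{$(k,d)$-matricial} if the functional $p\mapsto\vp(p^\natural)$ is nonnegative on $\cQ_k(S)_d$.
\end{definition}

Evaluation at a feasible tuple of $k\times k$ matrices is an example. For every $(k,d)$-matricial $\vp$ and $a\in\pT_{2d}$,
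\begin{equation}\label{eq:dual}
\lambda_{k,d}(a)\le\vp(a).
\end{equation}

\subsection{Diagrams}

A \emph{diagram} on $2m$ points is a perfect matching of $\{1,\dots,2m\}$ with a word $w_{ij}$ on each edge $\{i<j\}$. A diagram $\alpha$ defines a tensor $\alpha(\Xi)$ with $2m$ legs, whose entry at $(\nu_1,\dots,\nu_{2m})$ is $\prod w_{ij}(\Xi)_{\nu_i\nu_j}$.

The union of the matchings of two diagrams $\alpha,\beta$ consists of disjoint cycles; a common edge counts as a cycle of length two. Let $s\in\Sym\T$. Along each cycle multiply the words, using $w_{ij}^\star$ when going from $j$ to $i$, and insert $s$ when passing the point $1$. Define
\[
[\alpha,\beta]_s=\prod_{\text{cycles}}k\tr(\text{product along the cycle})\in\pT.
\]
Then $[\alpha,\beta]_s(\Xi)=\langle\alpha(\Xi),(s(\Xi)\otimes I\otimes\dots\otimes I)\beta(\Xi)\rangle$.

\begin{lemma}\label{lem:diagram}
Let $v\in\R[\Xi]^k$ have degree at most $e$, where $2e+\deg s\le2d\le k$. Then $(v^Ts(\Xi)v)^\natural$ is a sum of expressions
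$\sum_{\alpha,\beta}b_\alpha b_\beta[\alpha,\beta]_s$. Here $b_\alpha\in\pT$, and $\alpha,\beta$ are diagrams on $2e+2$ points with words of length at most $e$.
\end{lemma}

\begin{proof}
Put $\Xi_0=I$ and
\[
z=(\Xi_{\iota_1}\otimes\dots\otimes\Xi_{\iota_e})_{\iota\in\{0,\dots,n\}^e},
\]
a polynomial map into $\cH=\bigoplus_\iota(\R^k)^{\otimes2e}$. Then $v=Cz$ for a constant $C\in\R^k\otimes\cH$, and $v^Ts(\Xi)v=\langle C,(s(\Xi)\otimes zz^T)C\rangle$. The average of this polynomial over $\mathrm O(k)$ is $\Tr(K(s(\Xi)\otimes zz^T))$, where $K$ is the average of the conjugates of the rank-one operator determined by $C$. So $K\succeq0$ commutes with the action of $\mathrm O(k)$ on $\R^k\otimes\cH$. The average thus equals
\[
\Tr(Ps(\Xi)P^T)=\sum_\iota\Tr(P_\iota s(\Xi)P_\iota^T),\qquad P=K^{1/2}(I\otimes z).
\]
View the block $P_\iota$ as a tensor with $2e+2$ legs, the first being its input.

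The blocks of $K^{1/2}$ are equivariant endomorphisms of $(\R^k)^{\otimes(2e+1)}$. By \cite{Bra37} they are linear combinations of maps given by pairings of indices. Such a map, applied to $I\otimes\Xi_{\iota_1}\otimes\dots\otimes\Xi_{\iota_e}$, multiplies the matrices along paths and closed loops, using each matrix once. The paths form a diagram and the loops give traces. Hence $P_\iota=\sum_\alpha b_\alpha(\Xi)\alpha(\Xi)$, where every term has degree at most $e$. This gives the claimed identity at $\Xi$. It holds in $\pT$ because all its terms have degree at most $2d$.
\end{proof}

The next estimate reduces positivity on all diagrams to positivity on single edges.

\begin{proposition}\label{prop:gram}
Let $\vp:\pT\to\R$ be a homomorphism, $s\in\Sym\T$, $\cW$ a finite set of words and $0<\delta\le1$. Assume that
\begin{enumerate}[\rm(a)]
\item $|\vp(\tr w)|\le1$ and $|\vp(\tr(sw))|\le1$ for all words $w$;
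\item $(\vp(\tr(u^\star v)))_{u,v\in\cW}\succeq\delta I$ and $(\vp(\tr(u^\star sv)))_{u,v\in\cW}\succeq\delta I$.
\end{enumerate}
If $k\ge2m^2|\cW|^2/\delta^2$, then the matrix $G=(\vp([\alpha,\beta]_s))$, indexed by diagrams on $2m$ points with words in $\cW$, is positive semidefinite.
\end{proposition}

\begin{proof}
Split $G$ into blocks $G_{\pi\sigma}$ according to the underlying matchings. For an edge $f$, let $M_f$ be the second matrix in (b) if $1\in f$, and the first one otherwise. Since $\vp$ is multiplicative, $G_{\pi\pi}=k^m\bigotimes_{f\in\pi}M_f$.

Suppose that $\pi\cup\sigma$ has $m-t$ cycles, and that $l$ edges of $\pi$ are not in $\sigma$. These $l$ edges lie on $l-t$ cycles, each containing at least two of them. Hence $l\le2t$. After reordering the tensor factors,
\[
G_{\pi\sigma}=k^{m-t}\Big(\bigotimes_{f\in\pi\cap\sigma}M_f\Big)\otimes B,
\]
where $B$ is a square matrix of size $|\cW|^l$. Its entries lie in $[-1,1]$ by (a), so $\|B\|\le|\cW|^l$. On normalizing, the factors of the common edges cancel exactly, and (b) gives
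\[
\big\|G_{\pi\pi}^{-1/2}G_{\pi\sigma}G_{\sigma\sigma}^{-1/2}\big\|\le k^{-t}(|\cW|/\delta)^l\le\zeta^t,\qquad\zeta=\frac{|\cW|^2}{\delta^2k}\le\frac1{2m^2}.
\]
For fixed $\pi$ we have $\sum_\sigma y^{\#\text{cycles}(\pi\cup\sigma)}=y(y+2)\cdots(y+2m-2)$. Indeed, among the $2m-1$ possible $\sigma$-partners of a point, exactly one closes a cycle, and each choice reduces $m$ by one. Therefore
\[
\sum_{\sigma\ne\pi}\zeta^{t}=\prod_{i=0}^{m-1}(1+2i\zeta)-1\le\exp(m^2\zeta)-1<1.
\]
The normalized symmetric matrix has identity diagonal blocks, and the norms of the other blocks in each row sum to less than one. Thus $G\succeq0$.
\end{proof}

\subsection{Involutions}

\begin{theorem}\label{thm:inv}
Let $S=\Sinv$, $d\ge1$, and assume $\delta:=3(d+1)n^d/\sqrt k\le1$. For every $\vp\in\cT_d$, the function $\vp_\delta=(1-\delta)\vp+\delta\mathbf 1_{\{1\}}$ is $(k,d)$-matricial. Hence, for $a\in\pT_{2d}$,
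\[
a_{\min,d}\le\lambda_{k,d}(a)\le\min_{\vp\in\cT_d}\vp(a)+\delta\|a\|\le a_{\min}^{\II}+\delta\|a\|.
\]
If $a$ is linear in the trace symbols, then $\lambda_{k,d}(a)\le a_{\min,d}+\delta\|a\|$.
\end{theorem}

\begin{proof}
Note that $k\ge2d$. For $s=\pm(1-x_j^2)$, all numbers $\vp_\delta([\alpha,\beta]_s)$ vanish. For $s=1$, they depend only on the images of the words in $\Gamma$. So let $\cW$ be the set of reduced words of length at most $d$. Then $|\cW|\le2n^d$ and $(\vp_\delta(u^{-1}v))_{u,v\in\cW}\succeq\delta I$. Since $k\delta^2\ge2(d+1)^2|\cW|^2$, Proposition~\ref{prop:gram} applies for all $m\le d+1$. By Lemma~\ref{lem:diagram}, $\vp_\delta$ is $(k,d)$-matricial.

The inequalities follow from \eqref{eq:easy}, \eqref{eq:dual} and $|\vp_\delta-\vp|\le\delta$. If $a$ is linear in the trace symbols, every feasible $L$ gives $\vp\in\cT_d$ with $\vp(a)=L(a)$. Now use Lemma~\ref{lem:unit}(b).
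\end{proof}

\begin{corollary}\label{cor:degree}
Let $S=\Sinv$ and $a_{\min}^{\II}<0$. If $a(\Xi)\in\cQ_k(S)_{d(k)}$ for all $k$, then $2d(k)\ge(1-o(1))\log k/\log n$. For some $n$, this applies to a polynomial $a=\tr(p)$ with $a\ge1$ on all matrix involutions.
\end{corollary}

\begin{proof}
For fixed $0<\ve<1$ and $d=\lfloor(1-\ve)\log k/(2\log n)\rfloor$, Theorem~\ref{thm:inv} gives $\lambda_{k,d}(a)<0$ when $k$ is large. For the second claim, shift and scale the polynomial in Remark~\ref{rem:contr}.
\end{proof}

\subsection{General constraints}

Mixing with a fixed trace can violate operator inequalities. We therefore use a perturbation that is small in norm.

\begin{theorem}\label{thm:general}
Let $\uX$ be a strictly feasible tuple in a tracial pair, and let $\ve>0$. There are $c>0$ and a tuple $\uY$ in a larger tracial pair with $\|Y_j-X_j\|\le\ve$, such that evaluation at $\uY$ is $(k,d)$-matricial whenever $1\le d\le c\log k$.
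\end{theorem}

\begin{proof}
Scale the elements of $S$ so that they have norm at most one on all tuples of contractions. Let $Z_j=\frac12(g_j+g_j^{-1})$, where $g_1,\dots,g_n$ generate a free group. Form the tensor product of $\cF$, the real von Neumann algebra of this group, and $L^\infty[0,\eta]$ with normalized Lebesgue measure. In it put
\[
Y_j=(1-t)X_j+tZ_j,
\]
where $t$ is the coordinate on $[0,\eta]$. These are contractions. For small $\eta\in(0,1)$ we have $\|Y_j-X_j\|\le\ve$, and there is $\gamma\in(0,1]$ with $s(\uY)\succeq\gamma$ for $s\in S$.

Let $\cW$ be the set of words of length at most $d$, so $|\cW|\le2n^d$. Let $p\in\RX_d$, and write $|p|$ for the Euclidean norm of its coefficients. We bound the tracial norm $\|p(\uY)\|_2$ from below in two steps.

For $w=x_{i_1}^{e_1}\cdots x_{i_l}^{e_l}\in\cW$ with distinct adjacent indices, let $T_w=T_{e_1}(x_{i_1})\cdots T_{e_l}(x_{i_l})$, where $T_e$ are the Chebyshev polynomials. The $T_w$ form a basis of $\RX_d$, and $|T_w|\le3^d$. Each $T_w(\uZ)$ is an average of $2^l$ distinct group elements, and different $w$ give disjoint supports. Expanding $p$ in this basis yields
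\[
|p|^2\le18^d\,|\cW|\,\|p(\uZ)\|_2^2.
\]
Next, $t\mapsto p((1-t)\uX+t\uZ)$ is a Hilbert space valued polynomial of degree at most $d$. Expand it in the orthonormal Legendre polynomials $\sqrt{2i+1}\,P_i(2t/\eta-1)$ and evaluate at $t=1$. Since $|P_i(u)|\le(2u)^i$ for $u\ge1$, we obtain
\[
\|p(\uZ)\|_2^2\le(d+1)^2(4/\eta)^{2d}\,\|p(\uY)\|_2^2.
\]

Together with $s(\uY)\succeq\gamma$, this shows that evaluation at $\uY$ satisfies (a) and (b) of Proposition~\ref{prop:gram} for all $s\in S\cup\{1\}$, with $\delta=c_1^d$ for a constant $c_1\in(0,1)$. Hence $2(d+1)^2|\cW|^2/\delta^2\le C^d$ for a constant $C>1$. If $k\ge C^d$, then Lemma~\ref{lem:diagram} and Proposition~\ref{prop:gram} give the claim.
\end{proof}

\begin{corollary}\label{cor:limit}
Assume that $S=\Sinv$, or that $a_{\min}^{\II}$ is the infimum of $a$ over strictly feasible tuples. If $d(k)\to\infty$ and $d(k)=o(\log k)$, then $\lambda_{k,d(k)}(a)\to a_{\min}^{\II}$.
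\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:KMV} and \eqref{eq:easy}. The upper bound follows from Theorem~\ref{thm:inv}, or from Theorem~\ref{thm:general}, \eqref{eq:dual} and norm continuity of $a$.
\end{proof}

\section{Minimizer extraction without flatness}\label{sec:extract}

We now go from truncated moments to matrices. In this section $\|\cdot\|_2$ and $\|\cdot\|_1$ are the unnormalized Hilbert--Schmidt and trace norms. The entropy of a density matrix is $H(\rho)=-\Tr\rho\log\rho$.

\subsection{Entropy and rounding}

\begin{lemma}\label{lem:entropy}
Let $U_0=I,U_1,\dots,U_n$ be unitaries on a finite-dimensional Hilbert space. Let $\rho_0$ be a rank-one projection and $\rho_{i+1}=\frac1{n+1}\sum_{j=0}^nU_j\rho_iU_j^*$. For every $t\ge1$ there is $i<t$ such that
\[
\big\|[U_j,\rho_i^{1/2}]\big\|_2\le\sqrt{2(n+1)H(\rho_t)/t}\qquad(j=1,\dots,n).
\]
\end{lemma}

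\begin{proof}
For density matrices $\rho,\sigma$ with $\ker\sigma\subseteq\ker\rho$,
\[
\Tr\rho(\log\rho-\log\sigma)\ge\|\rho^{1/2}-\sigma^{1/2}\|_2^2.
\]
To see this, sum the scalar inequality $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ over pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors. Apply it to $U_j\rho_iU_j^*$ and $\rho_{i+1}$, and average over $j$. With $\ve_j=\|U_j\rho_i^{1/2}U_j^*-\rho_{i+1}^{1/2}\|_2$ this gives
\[
\frac1{n+1}\sum_{j=0}^n\ve_j^2\le H(\rho_{i+1})-H(\rho_i).
\]
As $H(\rho_0)=0$, the right side is at most $H(\rho_t)/t$ for some $i<t$. Finally, $\|[U_j,\rho_i^{1/2}]\|_2\le\ve_j+\ve_0$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $Y_1,\dots,Y_n$ be hermitian contractions and $\rho$ a density matrix with $\|[Y_j,\rho^{1/2}]\|_2\le\kappa$ for all $j$. Then there is a convex combination $\psi$ of functionals $w\mapsto\tr w(\uA)$, with $\uA$ tuples of real symmetric contractions, such that
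\[
|\psi(w)-\operatorname{Re}\Tr(\rho\,w(\uY))|\le|w|^2\kappa
\]
for all words $w$. If the $Y_j$ are involutions, the $A_j$ can be chosen to be involutions.
\end{lemma}

\begin{proof}
Let $P_\lambda$ be the spectral projection of $\rho$ for $(\lambda,\infty)$, so that $\int_0^\infty P_\lambda\,d\lambda=\rho$. Put $\beta_j(\lambda)=\|P_\lambda^\perp Y_jP_\lambda\|_2$. In an eigenbasis of $\rho$, with eigenvalues $p_\mu$, the Cauchy--Schwarz inequality gives
\[
2\int_0^\infty\beta_j^2\,d\lambda=\sum_{\mu,\nu}|(Y_j)_{\mu\nu}|^2|p_\mu-p_\nu|\le\kappa\,\|Y_j\rho^{1/2}+\rho^{1/2}Y_j\|_2\le2\kappa.
\]
Fix $P=P_\lambda$ and let $B_j=PY_jP$, acting on the range of $P$. For $w=x_{j_1}\cdots x_{j_l}$,
\[
Pw(\uY)P-w(\underline B)=\sum_{i<l}B_{j_1}\cdots B_{j_{i-1}}(PY_{j_i}P^\perp)(P^\perp Y_{j_{i+1}}\cdots Y_{j_l}P).
\]
The last factor has Hilbert--Schmidt norm at most $\sum_{i'>i}\beta_{j_{i'}}$. So the whole sum has trace norm at most $\sum_{i<i'}\beta_{j_i}\beta_{j_{i'}}$.

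In general put $A_j=B_j$. For involutions put $A_j=\sgn B_j$, with $\sgn0=1$; then $\|A_j-B_j\|_1\le\Tr(P-B_j^2)=\beta_j^2$. In both cases,
\[
|\Tr w(\uA)-\Tr(Pw(\uY))|\le\sum_{i\le i'}\beta_{j_i}\beta_{j_{i'}}.
\]
The integral of the right side over $\lambda$ is at most $l^2\kappa$. There are finitely many distinct $P_\lambda$, and $\int\Tr P_\lambda\,d\lambda=1$. So $w\mapsto\int\Tr w(\uA)\,d\lambda$ is a convex combination of normalized traces. Viewing complex matrices as real ones of twice the size replaces it by its real part.
\end{proof}

Approximating the weights by rationals and taking direct sums shows that $\psi$ is a pointwise limit of normalized traces of single tuples of the same kind. We use this without further mention.

\begin{proposition}\label{prop:linear}
Let $r\ge12$. Let $\vp:\RX_{2r}\to\R$ be linear, invariant under rotation and reversal of words, and such that $\vp(1)=1$. Assume $\vp(p^\star p)\ge0$ for $\deg p\le r$, and $\vp(p^\star(1-x_j^2)p)\ge0$ for $\deg p<r$. Let $R$ be the rank of $(\vp(u^\star v))_{|u|,|v|\le r}$. Then there is $\psi$ as in Lemma~\ref{lem:round} with
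\[
|\psi(w)-\vp(w)|\le2^{-r}+14|w|^2\sqrt{(n+1)\log R/r}\qquad(|w|\le r-2).
\]
\end{proposition}

\begin{proof}
Let $\cH$ be the quotient of $\RX_{r-1}$ by the kernel of the form $\vp(p^\star q)$, and $\xi$ the class of $1$. Then $\dim\cH\le R$. Left multiplication by $x_j$ is a contraction from $\cH$ into the corresponding quotient of $\RX_r$. Its compression $Y_j$ to $\cH$ is symmetric, and
\begin{equation}\label{eq:gns}
\langle w(\uY)\xi,\xi\rangle=\vp(w)\qquad(|w|\le2r-2).
\end{equation}
Complexify $\cH$. Apply Lemma~\ref{lem:entropy} with $U_j=\exp(\mathrm iY_j)$, $\rho_0=\xi\xi^*$ and $t=\lfloor r/12\rfloor\ge r/24$. Let $\rho=\rho_i$ be the resulting density matrix. We have $|y-y'|\le2|\exp(\mathrm iy)-\exp(\mathrm iy')|$ on $[-1,1]$. Working in an eigenbasis of $Y_j$ and using $H(\rho_t)\le\log R$, we get
\[
\|[Y_j,\rho^{1/2}]\|_2\le2\|[U_j,\rho^{1/2}]\|_2\le14\sqrt{(n+1)\log R/r}.
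\]

Let $|w|\le r-2$. The number $\Tr(\rho\,w(\uY))$ is an average of numbers $\langle V^{-1}w(\uY)V\xi,\xi\rangle$, where $V$ is a product of at most $t$ of the $U_j$. Expand all exponentials in $V$ and $V^{-1}$, and collect the terms of total order $m$. The term of order $0$ is $\vp(w)$. The terms of order $1\le m\le r$ vanish: by \eqref{eq:gns} and rotation invariance, they equal the corresponding terms for $wVV^{-1}$. For $m>r$, the term of order $m$ has modulus at most $(2t)^m/m!\le2^{-m}$. Hence $|\Tr(\rho\,w(\uY))-\vp(w)|\le2^{-r}$, and Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Extraction from the tracial hierarchy}

A feasible functional need not be multiplicative. We first reweight it by a square, which does not increase the rank.

\begin{theorem}\label{thm:extract}
Let $a\in\pT$, and let $B$ be a finite subset of $\bigcup_d\cM(S)_d$, for example $B=S\cap\pT$. There is $C=C(a,B,S)$ with the following property. Let $2d\ge\max\{2,\deg a\}$, let $L$ be feasible at level $d$ with Hankel matrix of rank $R$, and put $\eta=\sqrt{\log(2R)/d}$. Then there is a tuple $\uA$ of symmetric matrix contractions with
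\[
a(\uA)\le L(a)+C\eta,\qquad b(\uA)\ge-C\eta\quad(b\in B).
\]
If $S=\Sinv$, the $A_j$ can be chosen to be involutions.
\end{theorem}

\begin{proof}
Implied constants depend only on $a,B,S$. By Lemma~\ref{lem:unit}(b), $L(a)=O(1)$, so we may assume that $d$ is large. Let $c=(c_1,\dots,c_l)$ be a nonempty list of trace symbols containing those in $a$ and $B$, and let $D$ be their largest degree. Write $b=F_b(c)$ for $b\in\{a\}\cup B$.

If a univariate polynomial satisfies $|p|\le1$ on $[-1,1]$, then $1-p(z)^2=\sigma_0(z)+(1-z^2)\sigma_1(z)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2\deg p$. By Lemma~\ref{lem:unit}(a), $L(q^2p(c_i)^2)\le L(q^2)$ whenever $q\in\pT$ and $\deg(qp(c_i))\le d$. Iteration and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:product}
\Big|L\Big(\prod_ip_i(c_i)\Big)\Big|\le\prod_i\max_{[-1,1]}|p_i|\qquad\text{if }\deg\prod_ip_i(c_i)\le d.
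\end{equation}

Let $m=\lfloor d/(4lD)\rfloor$. Let $g$ be the positive multiple of $(1-z^2/9)^m$ with $\int_{-3}^3g^2=1$; then $\int_{-3}^3z^2g^2=9/(4m+3)$. For $|z|\le1$, the interval $[z-2,z+2]$ contains $[-1,1]$ and lies in $[-3,3]$. So, uniformly for such $z$,
\[
\int_{-2}^2g(z-y)^2\,dy=1+O(1/m),\qquad\int_{-2}^2(z-y)^2g(z-y)^2\,dy=O(1/m).
\]
For $y\in[-2,2]^l$ put $q_y=\prod_ig(c_i-y_i)$, which has degree at most $d/4$. Let $F(c)$ and $G(c,y)$ be fixed polynomials. Expanding them in monomials and using \eqref{eq:product}, we obtain
\begin{equation}\label{eq:kernel}
\begin{aligned}
\int L\big(q_y^2F(c)\big)\,dy&=L(F(c))+O(1/m),\\
\int L\big(q_y^2(c_i-y_i)^2G(c,y)\big)\,dy&=O(1/m).
\end{aligned}
\end{equation}

Put $\nu(y)=L(q_y^2)$. Points with $\nu(y)=0$ contribute nothing to these integrals, by the Cauchy--Schwarz inequality. At the other points, $\vp_y(w)=L(q_y^2\tr w)/\nu(y)$ satisfies the hypotheses of Proposition~\ref{prop:linear} with $r=\lfloor d/2\rfloor$. Its rank is at most $R$, since its Hankel matrix is a multiple of the Gram matrix of the elements $q_yu$. Let $\bar c_i(y)=L(q_y^2c_i)/\nu(y)\in[-1,1]$. We claim that
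\begin{equation}\label{eq:mult}
\int\big|L(q_y^2b)-\nu(y)F_b(\bar c(y))\big|\,dy=O(1/m)\qquad(b\in\{a\}\cup B).
\end{equation}
Indeed, write
\[
F_b(c)=F_b(y)+\nabla F_b(y)\cdot(c-y)+\sum_{i,j}(c_i-y_i)(c_j-y_j)G_{ij}(c,y).
\]
The affine part cancels in \eqref{eq:mult}. The two quadratic remainders are bounded by \eqref{eq:kernel}, using the Cauchy--Schwarz inequality and $\nu(y)(\bar c_i-y_i)^2\le L(q_y^2(c_i-y_i)^2)$.

Choose $y$ at random with density proportional to $\nu$, noting that $\int\nu=1+O(1/m)$. By \eqref{eq:kernel} and \eqref{eq:mult}, the mean of $F_a(\bar c)$ is $L(a)+O(1/m)$. For $b\in B$ we have $L(q_y^2b)\ge0$, so the negative part of $F_b(\bar c)$ has mean $O(1/m)$. Thus $F_b(\bar c)\ge-m^{-1/2}$ for all $b\in B$, with probability $1-O(m^{-1/2})$. As $F_a$ is bounded on $[-1,1]^l$, one such $y$ also has $F_a(\bar c)\le L(a)+O(m^{-1/2})$. Proposition~\ref{prop:linear}, applied to $\vp_y$, gives $\uA$.

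If $S=\Sinv$, add the elements $\tr(x_j^2-1)$ to $B$. Then replace $A_j$ by $\sgn A_j$, and use $\tr|\sgn A_j-A_j|\le\tr(I-A_j^2)=O(\eta)$.
\end{proof}

In particular, for $S=\Sinv$ an optimal $L$ of rank $R$ gives
\[
0\le a_{\min}-a_{\min,d}\le C\sqrt{\log(2R)/d}.
\]
So if $a_{\min}^{\II}<a_{\min}$, the ranks of optimal solutions grow exponentially with the level.

\begin{corollary}\label{cor:threshold}
Let $S=\Sinv$, and let $\vp$ be evaluation at a tuple of self-adjoint involutions in a tracial pair.
\begin{enumerate}[\rm(a)]
\item $\vp$ is the pointwise limit, as $k\to\infty$, of $(k,d)$-matricial homomorphisms with $d=\lfloor\log k/(3\log n)\rfloor$.
\item Suppose $\vp$ is not a pointwise limit of evaluations at matrix contractions. Then there are $C>0$ and a neighborhood of $\vp$ that contains no $(k,d)$-matricial homomorphism with $d\ge C\log k$.
\end{enumerate}
\end{corollary}

\begin{proof}
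Part (a) follows from Theorem~\ref{thm:inv}. For (b), let $\vp'$ be $(k,d)$-matricial with $r=\lfloor d/2\rfloor\ge12$. Then Proposition~\ref{prop:linear} applies to $w\mapsto\vp'(\tr w)$. Let $R$ be its rank, and choose $f_1,\dots,f_R\in\RX_r$ with $\vp'(\tr(f_i^\star f_j))=\delta_{ij}$. Regard $v_i=f_i(\Xi)/\sqrt k$ as a vector with $k^2$ entries. Then
\[
\Big\|I_{k^2}-\sum_iv_iv_i^T\Big\|_2^2=k^2-2\sum_i\tr(f_i^\star f_i)(\Xi)+\sum_{i,j}\tr(f_i^\star f_j)(\Xi)^2
\]
is a sum of squares of degree at most $2d$. Applying $\vp'$ gives $R\le k^2$. So on words of any fixed length, $\vp'$ is within $O(2^{-r}+\sqrt{\log k/r})$ of an evaluation at matrix contractions. If $d\ge C\log k$, this error tends to zero as $C\to\infty$, uniformly in $k\ge2$. By assumption, the moments of $\vp$ up to some length have positive distance from those of all matrix contractions. This proves (b).
\end{proof}

\section{A Positivstellensatz for matrices of all sizes}\label{sec:psatz}

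In this section $S=\Sinv$. Put $x_0=1$, and $x_\iota=x_{\iota_1}\cdots x_{\iota_t}$ for $\iota\in\{0,\dots,n\}^t$. With $m=(n+1)^t$, define an $m\times m$ matrix over $\pT$ and a pure trace polynomial by
\[
G_t=\frac1m\big(\tr(x_\iota^\star x_\kappa)\big)_{\iota,\kappa},\qquad
\theta_t=\frac1t\Big(1+\sum_{j=1}^m\frac1j\Tr\big(G_t(I-G_t)^j\big)\Big).
\]
For $\vp\in\cT_d$ with $d\ge t$, the matrix $\vp(G_t)$ is a density matrix. Denote its entropy by $h_t(\vp)$. On $[0,1]$ we have $0\le-z\log z-\sum_{j=1}^mz(1-z)^j/j\le1/m$. Summing over the eigenvalues gives
\begin{equation}\label{eq:theta}
\frac{h_t(\vp)}t\le\vp(\theta_t)\le\frac{1+h_t(\vp)}t.
\end{equation}
On $k\times k$ involutions $G_t$ has rank at most $k^2$, so there $\theta_t\le(1+2\log k)/t$.

\begin{proposition}\label{prop:gap}
Let $a\in\pT$, $K=(n+1)\|a\|^2(\deg a)^4$ and $d\ge t+\frac12\deg a$. Every $\vp\in\cT_d$ satisfies
\[
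\vp(a)\ge a_{\min}-\sqrt{2Kh_t(\vp)/t}.
\]
\end{proposition}

\begin{proof}
Let $\cH$ be spanned by vectors $[g]$, for $|g|\le d$, with $\langle[g],[h]\rangle=\vp(g^{-1}h)$. The map $[g]\mapsto[x_jg]$ is an isometric involution of the span of those $[g]$ with $|g|,|x_jg|\le d$. Extend it by the identity on the orthogonal complement, obtaining a symmetric involution $U_j$. Then $w(\uU)[g]=[wg]$ whenever $|w|+|g|\le d$.

Apply Lemma~\ref{lem:entropy} with $\rho_0=[1][1]^T$. For $i\le t$, the matrix $\rho_i$ is the average of $[x_\iota][x_\iota]^T$ over $\iota\in\{0,\dots,n\}^i$. In particular $\rho_t$ and $\vp(G_t)$ have the same nonzero eigenvalues, so $H(\rho_t)=h_t(\vp)$. If $|w|\le\deg a$ and $|g|\le t$, then splitting $w$ in half gives
\[
\langle w(\uU)[g],[g]\rangle=\vp(g^{-1}wg)=\vp(w).
\]
Hence $\Tr(\rho_iw(\uU))=\vp(w)$. Lemma~\ref{lem:round} now gives a convex combination $\psi$ of traces of matrix involutions with
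\[
|\psi(w)-\vp(w)|\le(\deg a)^2\sqrt{2(n+1)h_t(\vp)/t}\qquad(|w|\le\deg a).
\]
Since $\psi(a)\ge a_{\min}$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:psatz}
Let $a\in\pT$ and $K=(n+1)\|a\|^2(\deg a)^4$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $a(\uA)\ge0$ for all tuples $\uA$ of symmetric matrix involutions of all sizes;
\item for all $t\in\N$ and $\ve>0$ there are $f_i\in\T$ such that
\[
a+\ve+\frac K\ve\,\theta_t=\sum_i\tr(f_i^\star f_i)\qquad\text{modulo }x_1^2=\dots=x_n^2=1,
\]
and all words in the $f_i$, inside or outside trace symbols, have length at most $2t+\deg a+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i) At $k\times k$ involutions, the identity gives $a(\uA)\ge-\ve-K(1+2\log k)/(\ve t)$. Let $t\to\infty$, and then $\ve\to0$.

(i)$\Rightarrow$(ii) Put $d=t+\lceil\frac12\deg a\rceil$. Let $\mathcal A$ be the polynomial ring in the symbols $\tr(g)$, where $1\ne g\in\Gamma$ and $|g|\le2d$, taken up to conjugacy and inversion. Sums of elements $\tr(f^\star f)$, with $f=\sum_{|g|\le d}b_gg$ and $b_g\in\mathcal A$, form a quadratic module in $\mathcal A$. It contains $2\pm2\tr(g^{-1}h)$ for $|g|,|h|\le d$, so it is archimedean. The homomorphisms $\mathcal A\to\R$ that are nonnegative on it are exactly the restrictions of elements $\vp\in\cT_d$. For these, Proposition~\ref{prop:gap} and \eqref{eq:theta} give
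\[
\vp(a)\ge-\sqrt{2K\vp(\theta_t)}\ge-\frac\ve2-\frac K\ve\vp(\theta_t).
\]
So $a+\ve+K\theta_t/\ve$ is strictly positive at all of them. By the representation theorem \cite[Theorem 5.4.4]{Mar08}, it belongs to the module.
\end{proof}

Condition (ii) quantifies over all $t$, so it does not conflict with the undecidability in \cite{JNV20}. A single certificate already gives $a\ge-2\ve$ on all involutions of size $k$ with $1+2\log k\le\ve^2t/K$.

\section{Examples and applications}\label{sec:appl}

\subsection{The logarithmic range is sharp}\label{sec:sharp}

Let $S=\Sinv$ and $n=4$, and fix $\ve>0$. By Theorem~\ref{thm:inv}, $\lambda_{k,d}(a)-a_{\min,d}\to0$ as $k\to\infty$, uniformly over $d\le(\frac14-\ve)\log_2k$ and over $a\in\pT_{2d}$ that are linear in the trace symbols and have $\|a\|\le1$. We show that this fails at level $12\log_2k+O(1)$.

For $\alpha,\beta\in\{0,1\}^m$ put $u_\alpha=\prod_{i=1}^m(x_1^{\alpha_i}x_3x_4)$ and $v_\beta=\prod_{i=1}^m(x_2^{\beta_i}x_3x_4)$. Let $d=6m$ and
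\[
a=1-4^{-m}\sum_{\alpha,\beta}(-1)^{\alpha\cdot\beta}\tr(u_\alpha v_\beta u_\alpha^\star v_\beta^\star).
\]
Then $\|a\|\le1$, and $a\in\cM(S)_d$ by Lemma~\ref{lem:unit}(b). On $(\R^2)^{\otimes m}$, let $x_1,x_2$ act as the two real Pauli matrices on the first factor. Let $x_3,x_4$ be involutive permutations of the factors whose product is the cyclic shift. Then $u_\alpha v_\beta=(-1)^{\alpha\cdot\beta}v_\beta u_\alpha$, so $a$ vanishes. Thus $a_{\min,d}=0$.

Now let $U=u_\alpha(\Xi)$ and $V=v_\beta(\Xi)$. Define vectors with $k^4$ entries by $P_\alpha=(U_{ij}U_{lh})_{i,j,h,l}$ and $Q_\beta=(V_{jh}V_{il})_{i,j,h,l}$. Their degrees are at most $d$, and $\langle P_\alpha,Q_\beta\rangle=\Tr(UVU^TV^T)$. Modulo $\cJ_{k,d}$, both have squared length $k^2$. The matrix $(2^{-m/2}(-1)^{\alpha\cdot\beta})$ is orthogonal, so modulo $\cJ_{k,d}$,
\[
\sum_\alpha\Big\|P_\alpha-2^{-m/2}\sum_\beta(-1)^{\alpha\cdot\beta}Q_\beta\Big\|^2=2^{3m/2+1}k\,\big(a-1+2^{-m/2}k\big).
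\]
For $m=\lceil2\log_2(2k)\rceil$ we conclude that $\lambda_{k,d}(a)-a_{\min,d}\ge\frac12$. Note that this objective depends on $k$.

\subsection{Bell inequalities}

Consider a real Bell functional $\beta=\sum_{i,j=0}^m\beta_{ij}A_i\otimes B_j$, where $A_0=B_0=I$. In local dimension $k$, one maximizes $\psi^T\beta\psi$ over symmetric $k\times k$ matrices $A_i,B_j$ and $\psi\in\R^k\otimes\R^k$, subject to
\[
I-A_i^2\succeq0,\qquad I-B_j^2\succeq0,\qquad\psi^T\psi=1.
\]
Let $\omega_{k,d}$ be the level $d$ Lasserre upper bound for this problem, in the entries of $A_i$, $B_j$ and $\psi$. Let $\omega_{\rm qc}$ be the supremum over unit vectors and two mutually commuting families of self-adjoint contractions on a Hilbert space. Although the tensor product is built into the problem, the relaxations converge to the commuting operator value.

\begin{corollary}
If $d(k)\to\infty$ and $d(k)=o(\log k)$, then $\omega_{k,d(k)}\to\omega_{\rm qc}$.
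\end{corollary}

\begin{proof}
Let $\ve>0$. By \cite{HM04,PNA10}, modulo the commutators between the two families, $\omega_{\rm qc}+\ve-\beta$ is a sum of terms $f^\star sf$ with $s\in\{1,1-A_i^2,1-B_j^2\}$. Substitute $A_i\otimes I$ and $I\otimes B_j$, and evaluate at $\psi$. This gives a Lasserre certificate whose degree is independent of $k$. So $\limsup\omega_{k,d(k)}\le\omega_{\rm qc}$.

By Lin's approximation theorem \cite{Lin23}, commuting operator correlations are limits of correlations $\tau(\sigma A_i\sigma B_j)/\tau(\sigma^2)$. Here $A_i,B_j$ are self-adjoint contractions and $\sigma$ is a nonzero positive element of a tracial von Neumann algebra. We may pass to the real part of $\tau$, and shrink all these operators to have norm less than one. Apply Theorem~\ref{thm:general} with only the norm constraints. For large $k$, it gives a $(k,d(k))$-matricial $\vp$ with
\[
\nu:=\vp(\tr(\sigma^2))>0,\qquad\frac1\nu\sum_{i,j}\beta_{ij}\vp(\tr(\sigma A_i\sigma B_j))\ge\omega_{\rm qc}-\ve.
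\]
Substitute the entries of $\sigma/\sqrt{k\nu}$ for $\psi$. Then $\psi^T(A_i\otimes B_j)\psi=\tr(\sigma A_i\sigma B_j)/\nu$. Since $\vp$ is multiplicative, $p\mapsto\vp(p^\natural)$ vanishes on multiples of the invariant polynomial $1-\psi^T\psi$. Hence $\omega_{k,d(k)}\ge\omega_{\rm qc}-\ve$.
\end{proof}

\subsection{Other semidefinite relaxations}

Let $f$ be a polynomial nonnegative on $[-1,1]^M$. Consider the nonnegative kernel $(\Lambda,z)\mapsto f(\Lambda z)$, where $z\in[-1,1]^N$ and $\Lambda$ is a linear map taking $[-1,1]^N$ into $[-1,1]^M$. Let $\rk_N(f)$ be its positive semidefinite rank. This is the least size of positive semidefinite matrices $P_\Lambda,Q_z$ with $f(\Lambda z)=\Tr(P_\Lambda Q_z)$. It measures the size of the smallest semidefinite relaxation of the $N$-cube that certifies $f\circ\Lambda\ge0$ for every $\Lambda$.

We use the following theorem of Lee, Raghavendra and Steurer \cite[Theorem 1.8]{LRS15}. Suppose $F:\{\pm1\}^l\to\R_{\ge0}$ is not a sum of squares of functions of degree at most $d$. Then the matrix $(F(z_I))$, indexed by $l$-subsets $I\subseteq\{1,\dots,N\}$ and by $z\in\{\pm1\}^N$, has positive semidefinite rank $\Omega((N/\log N)^{d/2})$.

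\begin{corollary}
Let $S=\Sinv$ and $a\in\pT$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $a_{\min}^{\II}\ge0$;
\item for every $\ve>0$ there is $C\in\N$ such that, for every $k$, some $f\in a(\Xi)+\ve+\cJ_{k,C}$ is nonnegative on the cube and has $\rk_N(f)=O(N^C)$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii) By \eqref{eq:KMV}, $a+\ve\in\cM(S)_C$ for some $C$. So $f$ can be chosen as a sum of squares of polynomials of degree at most $C$, and then $\rk_N(f)\le\binom{N+C}C$.

(ii)$\Rightarrow$(i) Suppose $a_{\min}^{\II}<-\ve$. Take $C$ as in (ii), and fix $d>2C+\deg a$. For large $k$, Theorem~\ref{thm:inv} gives a functional $L$, nonnegative on $\cQ_k(S)_d$, with $L(f)<0$. Replace each variable of $f$ by the average of its own $b$ signs, obtaining a nonnegative function $F$ on a discrete cube.

For a function $p$ on this cube, let $Ep\in\R[\Xi]$ be obtained from its multilinear form by replacing each sign $z_i$ with the variable $\xi_i$ to which it belongs. This is the expectation of $p$ for independent signs with means $\xi_i$. Parseval's identity gives
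\[
E(p^2)=\sum_I(E\,\partial_Ip)^2\prod_{i\in I}(1-\xi_i^2).
\]
Each $1-\xi_i^2$ is a diagonal entry of some $I-\Xi_j^2$ plus a sum of squares of variables. Hence $L(E(p^2))\ge0$ for $\deg p\le d$. On the other hand, $EF$ is a Bernstein polynomial of $f$. It has degree at most $\deg f$ and converges to $f$ as $b\to\infty$. So $L(EF)<0$ for large $b$, and $F$ is not a sum of squares of functions of degree at most $d$. The matrix $(F(z_I))$ is a submatrix of our kernel. Therefore $\rk_N(f)=\Omega((N/\log N)^{d/2})$, contradicting $d>2C$.
\end{proof}

\section{Conclusion and perspectives}

For involutions, and for problems whose optimum is approached by strictly feasible points, the $\II_1$ optimum is the limit of the commutative relaxations of the matrix problem at unbounded sublogarithmic levels. For involutions, the gap to the matricial optimum is controlled by the entropy of Hankel matrices. This control gives a Positivstellensatz for matrices, and the same method gives approximate minimizer extraction without flatness for general bounded problems.

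We have shown that the scale $\log k$ is sharp in two senses: uniformly over objectives (Section~\ref{sec:sharp}), and for multiplicative functionals (Corollary~\ref{cor:threshold}). We have not determined the degree that Lasserre's hierarchy needs for a \emph{fixed} inequality separating matrices from $\II_1$-factors. Corollary~\ref{cor:degree} gives only a lower bound, and whether a power of $\log k$ can suffice remains open here. It would also be useful to know whether the rate in Theorem~\ref{thm:extract} is optimal.

\end{document}
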